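# A Short Proof of Convergence of the Proximal Gradient Algorithm for the Sum of a Strongly Quasiconvex and a Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Lara and Yen on the proximal gradient algorithm for minimizing $h+f$. Here $h$ is continuous and strongly quasiconvex with positive modulus, $f$ is 2-weakly coercive with an $L$-Lipschitz gradient, $h+f$ has the Polyak-Kurdyka-Łojasiewicz property, and the stepsizes tend to a limit in $]0,1/L[$. The iterates then converge to a point that is critical for both the limiting and the strong subdifferential, and that is a quasi solution when $f$ is convex. The proof shows that each iterate has a lower value than every point of a ball around its predecessor, whose radius is proportional to the step length. It needs no subgradient estimate at the iterates, no recursion between consecutive step lengths and no concavity of the desingularizing function.

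**Keywords:** Nonconvex optimization; Proximal gradient algorithms; Strong quasiconvexity; Kurdyka-Łojasiewicz inequality; Strong subdifferential

## 1 Introduction

Let $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be strongly quasiconvex in the sense of Polyak [17], and let $f:\mathbb{R}^n\to\mathbb{R}$ have an $L$-Lipschitz gradient. This note concerns the problem

$$\min_{x\in\mathbb{R}^n}F(x):=h(x)+f(x). \tag{1.1}$$

Lara and Yen [14] studied the proximal gradient algorithm for (1.1). Their main result, [14, Theorem 3.3], assumes that $h$ is real-valued and continuous, $f$ is 2-weakly coercive, $F$ has the Polyak-Kurdyka-Łojasiewicz (PKL) property, and the stepsizes tend to some $\beta'\in\,]0,1/L[$. It states that the iterates $x^k$ converge, that the limit is critical in two senses, and that the limit is a quasi solution if $f$ is convex.

Their proof imports a coercivity theorem [13], a relation between proximal points and strong subgradients [12], and the convergence theorem of Attouch, Bolte and Svaiter [2, Theorem 5.1]. The last of these carries the main difficulty. Its method was reorganized in [5] and remains in use for related problems [7, Corollary 3.12]. The most condensed version we know is due to Lewis and Tian [15, Theorems 5.4 and 6.5]. With $d_k:=\|x^{k+1}-x^k\|$, these proofs have five stages:

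1. Bound a subgradient, or the slope, of $F$ at $x^k$ by a multiple of $d_{k-1}$.
2. Treat separately the case in which $F(x^k)$ reaches its limit.
3. Make the PKL inequality available along the sequence, by an induction or by uniformizing it over all cluster points.
4. Use concavity of the desingularizing function $\phi$ to bound $d_k^2/d_{k-1}$.
5. Convert the bound on this quotient into summability of $d_k$.

A geometric approach exists for the proximal point algorithm, which is the case $f=0$. A proximal step is a projection onto a sublevel set, and Bolte, Daniilidis, Ley and Mazet [4, Corollary 4 and Section 3.4] obtain convergence by controlling the distances between sublevel sets. They rely on an error bound of Azé and Corvellec [3], which comes from Ekeland's principle. Their idea is the closest antecedent of our argument.

**Contribution:** We prove [14, Theorem 3.3] from the definitions. A proximal gradient step need not be a projection onto a sublevel set, but a weaker property suffices: $F>F(x^{k+1})$ on a ball around $x^k$ of radius proportional to $d_k$. One minimization over that ball gives, near a cluster point $x^*$ and with $F(x^*)=0$,

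$$d_k\le c\,\big(\phi(F(x^k))-\phi(F(x^{k+1}))\big).$$

This replaces stages 1, 2, 4 and 5. Stage 3 reduces to observing that $\|x^k-x^*\|+c\,\phi(F(x^k))$ cannot increase once it is small. The three properties of the limit all follow from a single inequality.

Section 2 fixes the definitions and Section 3 contains the whole proof. Section 4 removes the continuity assumption on $h$ and gives an application to quadratic fractional programming.

## 2 Preliminaries and Basic Definitions

We write $\overline B(x,r)$ for the closed Euclidean ball and abbreviate lower semicontinuous to lsc. A proper function $h$ is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $x,y\in\operatorname{dom}h$ and $\lambda\in[0,1]$,

$$h(x+\lambda(y-x))\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac{\gamma}{2}\|y-x\|^2. \tag{2.1}$$

For $\gamma=0$, this is quasiconvexity. A function $f$ is *2-weakly coercive* if $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2\ge0$. If $\nabla f$ is $L$-Lipschitz, integration along a segment gives

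$$|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac L2\|z-x\|^2,\quad\forall\,x,z\in\mathbb{R}^n. \tag{2.2}$$

The Fréchet subdifferential $\widehat\partial g(z)$ at $z\in\operatorname{dom}g$ consists of the vectors $\xi$ with $g(w)\ge g(z)+\langle\xi,w-z\rangle+o(\|w-z\|)$. The limiting subdifferential $\partial^{\lim}g(z)$ consists of the limits of sequences $\xi^j\in\widehat\partial g(z^j)$ with $z^j\to z$ and $g(z^j)\to g(z)$.

We say that $\psi$ *touches $g$ from below at $z$* if $\psi$ is differentiable at $z$, $\psi(z)=g(z)$, and $\psi\le g$ near $z$. We need only the following immediate consequence of the definitions:

$$\psi\text{ touches }g\text{ from below at }z\ \Longrightarrow\ \nabla\psi(z)\in\widehat\partial g(z)\subseteq\partial^{\lim}g(z). \tag{2.3}$$

For $\beta>0$ and $\gamma\ge0$, the *strong subdifferential* $\partial^{\mathbb{R}^n}_{\beta,\gamma}h(x)$ of [12] is the set of vectors $\xi$ such that, for all $y\in\mathbb{R}^n$ and $\lambda\in[0,1]$,

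$$\max\{h(y),h(x)\}\ge h(x)+\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-x\|^2. \tag{2.4}$$

**Definition 2.1.** ([14]) Let $h$ have modulus $\gamma_h$. For problem (1.1), a point $x\in\operatorname{dom}h$ is

- (a) *l-critical* if $0\in\nabla f(x)+\partial^{\lim}h(x)$;
- (b) *s-critical corresponding to $\beta$* if $0\in\beta\nabla f(x)+\partial^{\mathbb{R}^n}_{\beta,\gamma_h}h(x)$;
- (c) an *$\varepsilon$-quasi solution* if $F(x)\le F(z)+\varepsilon\|z-x\|^2$ for all $z\in\mathbb{R}^n$.

**Definition 2.2.** A *desingularizing function* is a continuous function $\phi:[0,\eta[\,\to[0,+\infty[$, where $0<\eta\le+\infty$, such that $\phi(0)=0$ and $\phi$ is $C^1$ with $\phi'>0$ on $]0,\eta[$. A proper lsc function $F$ has the *PKL property* if every $\bar x$ with $\partial^{\lim}F(\bar x)\neq\emptyset$ admits a neighborhood $U$ and a desingularizing function $\phi$ such that

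$$\phi'(F(z)-F(\bar x))\operatorname{dist}(0,\partial^{\lim}F(z))\ge1 \tag{2.5}$$

for all $z\in U$ with $F(\bar x)<F(z)<F(\bar x)+\eta$.

The definition in [14] also requires $\phi$ to be concave. We do not need this.

## 3 Minimization of the Sum of Nonconvex Functions

We keep the labels used in [14] for the assumptions:

- (A1) $h$ is proper, lsc and satisfies (2.1) with $\gamma=\gamma_h\ge0$.
- (A2) $f:\mathbb{R}^n\to\mathbb{R}$ is differentiable and $\nabla f$ is $L$-Lipschitz, with $L>0$.
- (A3) $f$ is 2-weakly coercive.
- (A4) $f$ is convex.

### 3.1 Coercivity and Optimality Conditions

The first statement is known (see [13, Theorem 1] and also [11, 16]). We include a direct proof.

**Proposition 3.1.** *If (A1) holds with $\gamma_h>0$ and (A3) holds, then $h$ is bounded below and $F$ has bounded sublevel sets.*

*Proof.* Fix $p\in\operatorname{dom}h$. If $h(x)\le h(p)$ and $t:=\|x-p\|>1$, then (2.1) with $\lambda=1/t$ gives

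$$-\infty<\min_{\overline B(p,1)}h\le h\Big(p+\frac{x-p}{t}\Big)\le h(p)-\frac{\gamma_h}{2}(t-1).$$

Thus $\{h\le h(p)\}$ is compact, and $h$ has a global minimizer $\bar x$. Now (2.1) with $\lambda=1/2$ gives $h(x)\ge h(\bar x)+\frac{\gamma_h}{8}\|x-\bar x\|^2$ for all $x$. By (A3), $\liminf_{\|x\|\to\infty}F(x)/\|x\|^2\ge\gamma_h/8>0$. $\square$

All three notions in Definition 2.1 follow from one inequality. It says that $x$ is a fixed point of the forward-backward map, a standard notion of criticality (see [18]). The substitution in part (b) is the one behind [12, Proposition 36] and [14, Theorem 3.1].

**Proposition 3.2.** *Let (A1) and (A2) hold, and let $x\in\operatorname{dom}h$ and $\beta>0$ satisfy*

$$h(x)\le h(z)+\langle\nabla f(x),z-x\rangle+\frac1{2\beta}\|z-x\|^2,\quad\forall\,z\in\mathbb{R}^n. \tag{3.1}$$

*Then:*

- *(a) $x$ is l-critical and $0\in\partial^{\lim}F(x)$.*
- *(b) $x$ is s-critical corresponding to $\beta$.*
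- *(c) Under (A4), $x$ is a $\frac1{2\beta}$-quasi solution.*

*Proof.* (a): The function $\psi(z):=h(x)-\langle\nabla f(x),z-x\rangle-\frac1{2\beta}\|z-x\|^2$ touches $h$ from below at $x$, and $\psi+f$ touches $F$ from below at $x$. Apply (2.3) to both.

(b): For $y\in\operatorname{dom}h$, put $z=x+\lambda(y-x)$ in (3.1) and use (2.1):

$$h(x)\le\max\{h(x),h(y)\}+\lambda\langle\nabla f(x),y-x\rangle-\frac\lambda2\Big(\gamma_h-\lambda\gamma_h-\frac\lambda\beta\Big)\|y-x\|^2.$$

This is (2.4) with $\xi=-\beta\nabla f(x)$. For $y\notin\operatorname{dom}h$, (2.4) is trivial.

(c): Insert $\langle\nabla f(x),z-x\rangle\le f(z)-f(x)$ into (3.1). $\square$

### 3.2 Convergence of the Proximal Gradient Algorithm

**Algorithm 1** (Proximal gradient algorithm)

**Step 0.** Choose $x^1\in\operatorname{dom}h$ and positive stepsizes $\{\beta_k\}_k$.

**Step 1.** For $k=1,2,\dots$, choose any

$$x^{k+1}\in\operatorname*{argmin}_{z\in\mathbb{R}^n}\Big\{h(z)+\frac1{2\beta_k}\|z-x^k+\beta_k\nabla f(x^k)\|^2\Big\}.$$

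Under the assumptions of Proposition 3.1, such a point exists because $h$ is lsc and bounded below.

Set $d_k:=\|x^{k+1}-x^k\|$. Expanding the square in Step 1 gives, for every $z\in\mathbb{R}^n$,

$$h(x^{k+1})+\langle\nabla f(x^k),x^{k+1}-x^k\rangle+\frac{d_k^2}{2\beta_k}\le h(z)+\langle\nabla f(x^k),z-x^k\rangle+\frac{\|z-x^k\|^2}{2\beta_k}. \tag{3.2}$$

The PKL inequality enters only through the next lemma. It is an elementary finite-dimensional form of the decrease principle [8, Chapter 3] and of the error bounds in [3, 4].

**Lemma 3.1.** *Let $F:\mathbb{R}^n\to\mathbb{R}$ be continuous, $\phi$ a desingularizing function on $[0,\eta[$, and $B=\overline B(x,R)$ with $R>0$. Suppose that*

$$0<F(z)<\eta\quad\text{and}\quad\phi'(F(z))\operatorname{dist}(0,\partial^{\lim}F(z))\ge1,\quad\forall\,z\in B.$$

*Then some $z\in B$ satisfies $\phi(F(z))\le\phi(F(x))-R/2$.*

*Proof.* Put $q(w):=\|w-x\|^2/(2R)$. Let $z$ minimize $\phi\circ F+q$ on $B$, with minimum value $m\le\phi(F(x))$.

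Suppose that $z$ is interior to $B$. Since $\phi^{-1}$ is increasing and $C^1$ near $m-q(z)=\phi(F(z))$, the function $\psi:=\phi^{-1}\circ(m-q)$ touches $F$ from below at $z$. Then (2.3) gives the contradiction

$$1\le\phi'(F(z))\,\|\nabla\psi(z)\|=\|\nabla q(z)\|=\frac{\|z-x\|}{R}<1.$$

Hence $\|z-x\|=R$, and $\phi(F(z))=m-R/2$. $\square$

We can now prove [14, Theorem 3.3], together with an estimate for the length of the tail of the sequence.

**Theorem 3.1.** *Let $h,f:\mathbb{R}^n\to\mathbb{R}$ satisfy (A1), (A2) and (A3), with $h$ continuous, and let $F=h+f$ have the PKL property. Let $\{x^k\}_k$ be generated by Algorithm 1 with $\beta_k\to\beta'\in\,]0,1/L[$. Suppose that either $\gamma_h>0$, or $\gamma_h=0$ and $\{x^k\}_k$ has a cluster point. Then $\{x^k\}_k$ converges to a point $x^*$ such that:*

- *(a) $x^*$ is l-critical.*
- *(b) $x^*$ is s-critical corresponding to $\beta'$.*
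- *(c) Under (A4), $x^*$ is a $\frac1{2\beta'}$-quasi solution.*

*Moreover, if $\phi$ is given by Definition 2.2 at $x^*$, then for all large $k$,*

$$\|x^k-x^*\|\le\sum_{j\ge k}d_j\le\frac{8}{1-\beta'L}\,\phi\big(F(x^k)-F(x^*)\big). \tag{3.3}$$

*Proof.* Put $a:=\frac14(\frac1{\beta'}-L)$ and $b:=\frac1{\beta'}$, so that $0<a<b$. For large $k$ we have $\frac12(\frac1{\beta_k}-L)\ge a$ and $\frac12(\frac1{\beta_k}+L)\le b$, and we consider only such $k$. Adding $f(x^k)$ to (3.2) and applying (2.2) on each side gives

$$F(x^{k+1})+a\,d_k^2\le F(z)+b\,\|z-x^k\|^2,\quad\forall\,z\in\mathbb{R}^n. \tag{3.4}$$

*Step 1: a cluster point satisfying (a), (b) and (c).* Taking $z=x^k$ in (3.4) gives $F(x^{k+1})+a\,d_k^2\le F(x^k)$. So there is a subsequence $x^{k_j}\to x^*$, by Proposition 3.1 if $\gamma_h>0$ and by hypothesis otherwise. By monotonicity and continuity, $F(x^k)\downarrow F(x^*)$. Hence $d_k\to0$ and $x^{k_j+1}\to x^*$.

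Passing to the limit in (3.2) along $k_j$ yields (3.1) with $x=x^*$ and $\beta=\beta'$. Proposition 3.2 now gives (a), (b), (c) and $0\in\partial^{\lim}F(x^*)$.

*Step 2: the length of one step.* Subtracting a constant from $f$, we may assume $F(x^*)=0$. Take $U$, $\eta$ and $\phi$ from Definition 2.2 at $x^*$, and choose $\rho>0$ with $\overline B(x^*,2\rho)\subseteq U\cap\{F<\eta\}$. From now on, let $k$ be so large that $d_k\le\rho$ and $F(x^k)<\eta$. With $c:=2b/a=8/(1-\beta'L)$, we claim that

$$\|x^k-x^*\|<\rho\ \Longrightarrow\ d_k\le c\,\big(\phi(F(x^k))-\phi(F(x^{k+1}))\big). \tag{3.5}$$

This is trivial if $d_k=0$. Otherwise, put $R:=a\,d_k/b<\rho$ and $B:=\overline B(x^k,R)\subseteq\overline B(x^*,2\rho)$. Since $bR^2<a\,d_k^2$, inequality (3.4) shows that

$$F(z)>F(x^{k+1})\ge0,\quad\forall\,z\in B.$$

Lemma 3.1 therefore provides $z\in B$ with

$$\phi(F(x^{k+1}))\le\phi(F(z))\le\phi(F(x^k))-R/2,$$

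which proves (3.5).

*Step 3: convergence.* Let $V_k:=\|x^k-x^*\|+c\,\phi(F(x^k))$. By (3.5) and the triangle inequality, $V_k<\rho$ implies $V_{k+1}\le V_k$. Since $V_{k_j}\to0$, the sequence $\{V_k\}_k$ is eventually nonincreasing and tends to $0$. Thus $x^k\to x^*$, and summing (3.5) gives (3.3). $\square$

**Remark 3.1.** (i) *The modulus.* Assumption (A1) is printed in [14] with $\gamma_h\ge0$, but the definition of strong quasiconvexity and the coercivity argument there take $\gamma_h>0$. For $\gamma_h=0$, convergence can fail. On $\mathbb{R}$, the functions $h\equiv0$ and $f(x)=x$ satisfy (A1)–(A4) and the PKL property with $\phi(s)=s$, yet $x^k\to-\infty$. A cluster point is necessary for convergence, so Theorem 3.1 covers every case in which the printed statement is true.

(ii) *The stopping test.* In [14] the algorithm halts if $x^{k+1}=x^k$, and the convergence theorem concerns infinite sequences. If the algorithm halts, (3.2) is exactly (3.1) with $x=x^k$ and $\beta=\beta_k$. Proposition 3.2 then applies to the last iterate.

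(iii) *Relation to earlier arguments.* Two-sided model estimates such as the one behind (3.4) are standard (see [9]). Step 3 is a compact form of Łojasiewicz's trapping argument (see [1, 2]). The simplification lies in Step 2, which uses (3.4) on a whole ball and applies the PKL inequality at an auxiliary point. This relies on the exact proximal steps of Algorithm 1, whereas the framework of [2] also covers inexact steps.

## 4 An Extension and an Application

### 4.1 Extended Real-Valued Functions

Convergence to an l-critical point is known without continuity of $h$ (see [5, 6]). Our proof gives all the conclusions in that setting.

**Proposition 4.1.** *Theorem 3.1 remains true, with its other hypotheses unchanged, if $h$ satisfies (A1) but is not assumed real-valued or continuous.*

*Proof.* Propositions 3.1 and 3.2 and inequality (3.4) were proved without continuity of $h$, and Step 3 does not use it.

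In Step 1, let $\ell:=\lim_kF(x^k)$. Lower semicontinuity gives $-\infty<F(x^*)\le\ell$, so $d_k\to0$. Taking $z=x^*$ and $k=k_j$ in (3.4) gives $\ell\le F(x^*)$. The passage to the limit in (3.2) needs only $h(x^*)\le\liminf_jh(x^{k_j+1})$.

In Step 2, require only $\overline B(x^*,2\rho)\subseteq U$. As before, $F>0$ on $B$ and $F(x^k)<\eta$. In the proof of Lemma 3.1, with $x=x^k$, minimize the lsc function $\phi\circ F+q$ over the compact set $C:=B\cap\{F\le F(x)\}$, on which (2.5) holds. If the minimizer $z$ is interior to $B$, then $\psi$ still touches $F$ from below at $z$. Indeed, near $z$ we have $\psi\le F$ on $C$ by minimality, and $\psi\le F(x)<F$ on $B\setminus C$ because $m-q\le\phi(F(x))$. The rest is unchanged. $\square$

### 4.2 Quadratic Fractional Programming

**Example 4.1.** Let $A$ be symmetric positive definite, $u,v\in\mathbb{R}^n$, $\alpha,\sigma\in\mathbb{R}$ and $0<m<M$. Suppose that $K:=\{x:m\le\langle v,x\rangle+\sigma\le M\}$ is nonempty. As in [14, Example 3.2], define

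$$h(x):=\frac{\frac12\langle Ax,x\rangle+\langle u,x\rangle+\alpha}{\langle v,x\rangle+\sigma}\quad\text{for }x\in K,\qquad h(x):=+\infty\quad\text{otherwise}.$$

This function is proper and lsc, and it is strongly quasiconvex with modulus $\lambda_{\min}(A)/M$ by [10, Proposition 4.1].

Let $f$ be a convex quadratic function, so that (A2), (A3) and (A4) hold for some $L>0$. Then $F$ is proper, lsc and semialgebraic, and every such function has the PKL property [5, Theorem 3]. By Proposition 4.1, if $\beta_k\to\beta'\in\,]0,1/L[$, the iterates converge to a point that is l-critical, s-critical corresponding to $\beta'$, and a $\frac1{2\beta'}$-quasi solution.

## 5 Conclusions

Under the hypotheses of Theorem 3.1, the inequality defining the proximal step yields the theorem of Lara and Yen when used in three ways. At $z=x^k$ it gives descent. In the limit it gives the three optimality properties. On a ball around $x^k$, combined with the PKL inequality, it bounds the step length by a telescoping difference, and convergence follows.
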